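# Rank and Dimension in High Frequency PCA: Minimax Rates for Integrated Eigenvalues of Bounded Semimartingale Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the time integral of the $g$th largest spot eigenvalue can be estimated from $n$ returns on $d\geq2$ assets. The spot covariance is an Itô semimartingale whose value and drift are bounded in operator norm. Prices have bounded drift and bounded jump activity, and no spectral gap is assumed. With $g_*=\min(g,d+1-g)$, the minimax risk is $\min\{1,(g_*d/n)^{1/3}\}$ up to universal constants. Over this class the largest integrated eigenvalue can therefore be estimated consistently exactly when $d=o(n)$, and the median one exactly when $d=o(\sqrt n)$. A bound $v\geq1$ on the expected total quadratic variation of the covariance adds the term $(vd/n)^{1/4}$ to the minimum. Up to an arbitrarily small power of $n$, and for $d$ above a large multiple of $\log n$, the lower bound persists in pure-jump volatility models without leverage in which the target eigenvalue is always simple.

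KEYWORDS: Integrated Eigenvalue, Scree Plot, Minimax Lower Bound, High Dimension, Itô Semimartingale, Leverage.

JEL CODES: C13, C14, C55, C58.

## 1 Introduction

Principal component analysis (PCA) usually starts from the scree plot, which displays the eigenvalues of a covariance matrix against their rank. Aït-Sahalia and Xiu (2015) brought this tool to high frequency data. When the spot covariance matrix $c_t$ moves over time, the $g$th point of their plot estimates the integrated eigenvalue

$$\Lambda_g=\int_0^1\lambda_g(c_t)\,dt.$$

For a fixed number $d$ of assets, they prove consistency for every $g$ without any separation of the eigenvalues. Under separation, they obtain a central limit theorem at rate $\sqrt n$.

One of their motives is the curse of dimensionality, which the abundance of intraday returns should ease. In classical PCA the benefit of a large sample is shared by all ranks. For independent Gaussian vectors with bounded covariance and $d\le n$, Weyl's inequality gives every eigenvalue with error $O(\sqrt{d/n})$. It is natural to expect that every point of the realized scree plot can likewise be recovered once $d=o(n)$.

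We show that this is false, and we find the exact order of the error. Suppose that $c$ and its drift are bounded in operator norm, and that the expected quadratic variations of its entries sum to at most $v\in[1,\infty]$. Under bounds on the drift and jumps of prices, the minimax risk for $\Lambda_g$ is, up to universal constants,

$$\rho(n)=\min\left\{1,\ \Big(\frac{g_*d}{n}\Big)^{1/3},\ \Big(\frac{vd}{n}\Big)^{1/4}\right\},\qquad g_*=\min(g,d+1-g).\tag{1}$$

The last term plays no role when $v\geq d$, and $d$ is the natural order of $v$ when each asset has its own stochastic volatility. In that case only the $o(n/d)$ points at either end of the plot can be recovered uniformly over the class.

The rank enters for a simple reason. A drift that is bounded in operator norm can act in $g$ directions at once, so it can remove $g$ factors of size $\epsilon$ in time $\epsilon$. A new factor can then arrive every $\epsilon/g$ units of time. Finding a factor of size $\epsilon$ in an unknown direction takes about $d/\epsilon^2$ returns. The equation $n\epsilon/g=d/\epsilon^2$ gives the middle term of (1).

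This reasoning has a gap: later returns reveal the direction of a factor, and one could then look back to date its arrival. We close the gap in two ways. With leverage, the arrival can be postponed while the joint law of the returns and the direction stays almost unchanged. This gives the sharp bound. Without leverage, several short-lived factors can compete, with at most one surviving to be seen. This gives the bound up to an arbitrarily small power of $n$, provided $d$ exceeds a large multiple of $\log n$. The matching upper bound is attained by the uncorrected estimator of Aït-Sahalia and Xiu, with a window that depends on the rank.

The fixed-dimensional theory builds on Jacod and Rosenbaum (2013), and Chen, Mykland, and Zhang (2020) extend realized PCA to noisy and asynchronous data. In growing dimension, Zheng and Li (2011) study the spectral distribution of realized covariance, and Koike (2023) bounds its error in spectral norm. Liu, Liu, Liu, and Zhou (2025) treat the spectral distribution of a spot estimate at one date. The closest work on how local averaging distorts an individual eigenvalue is Reiß and Winkelmann (2023), on rank tests for Hölder covariance paths; see also Steck (2026). We know of no earlier minimax result for $\Lambda_g$ that tracks rank and dimension.

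Our proofs borrow several ideas. The minimax formulation follows Jacod and Reiß (2014). Liu (2026) obtains univariate lower bounds by exhausting a drift constraint and by letting jumps react to prices between sampling times. Replacing a hidden signal by its filter is the innovations principle of Fujisaki, Kallianpur, and Kunita (1972), and is related to the mimicking theorem of Gyöngy (1986). Likelihood calculations for weak spikes appear in Onatski, Moreira, and Hallin (2013) and Cai, Ma, and Wu (2015). Our parity construction is a form of the moment matching used by Lepski, Nemirovski, and Spokoiny (1999).

Section 2 describes the model, Section 3 states the bounds, and Section 4 discusses their scope. Appendix A contains all the proofs.

## 2 The Setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $I$ for the identity. Projections are orthogonal. TV is total variation distance, with values in $[0,1]$, and KL is Kullback–Leibler divergence. The letter $K$ denotes universal constants, not always the same one. Any dependence on a parameter is shown by a subscript.

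### 2.2 Eigenvalues and Convex Spectral Functions

The eigenvalues of a symmetric matrix are $\lambda_1(A)\geq\dots\geq\lambda_d(A)$. Weyl's inequality states that $|\lambda_g(A)-\lambda_g(A')|\le\|A-A'\|$. By Fan (1949), the sum $F_q(A)=\sum_{g\le q}\lambda_g(A)$ is the maximum of $\operatorname{tr}(PA)$ over projections $P$ of rank $q$. Hence $F_q$ is convex and $q$-Lipschitz in operator norm. With $F_0=0$,

$$\lambda_g(A)=F_g(A)-F_{g-1}(A)=F_{d-g}(-A)-F_{d+1-g}(-A).\tag{2}$$

### 2.3 Dynamics of Prices and Covariances

We observe $X_{j/n}$, $j=0,\dots,n$, where $X$ is the $d$-dimensional Itô semimartingale

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\sum_{s\le t}\Delta X_s.$$

The spot covariance $c=\sigma\sigma^\top$ is also an Itô semimartingale, possibly with jumps:

$$c_t=c_0+\int_0^t\tilde b_s\,ds+M_t.$$

Here $M$ is a matrix-valued martingale with $M_0=0$. Any dependence between $c$ and $W$, which we call leverage, is allowed.

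## 3 Estimators and Minimax Theory

### 3.1 Assumptions

**Assumption 1.** *For all $t\in[0,1]$, $\|c_t\|\le2$ and $\|\tilde b_t\|\le1$. Moreover, $\mathbb E\|M_1\|_F^2\le v$.*

**Assumption 2.** *For all $t\in[0,1]$, $|b_t|\le\sqrt d$. Moreover, $\mathbb E\sum_{s\le1}(|\Delta X_s|\wedge1)\le1$.*

Let $\mathcal P(d,v)$ be the class of models satisfying both assumptions. Throughout, $n,d\geq2$, $1\le g\le d$ and $v\in[1,\infty]$.

The first two bounds in Assumption 1 imply $\|M_t\|\le3$, so the third is redundant when $v\geq9d$. The models used in our lower bounds have neither price drift nor price jumps.

### 3.2 An Upper Bound for Realized Eigenvalues

Fix an integer $k$ with $d\le k\le n$. Put $h=k/n$, $N=\lfloor n/k\rfloor$, $\alpha_n=16(d/n)^{1/3}$ and $\Delta_j^nX=X_{j/n}-X_{(j-1)/n}$. Define

$$\hat c_i=\frac1h\sum_{j=ik+1}^{(i+1)k}(\Delta^n_jX)(\Delta^n_jX)^\top1_{\{|\Delta^n_jX|\le\alpha_n\}},\qquad\hat\Lambda_g=h\sum_{i=0}^{N-1}\lambda_g(\hat c_i).$$

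Apart from its tuning, this is estimator (14) of Aït-Sahalia and Xiu (2015). Its error has two sources: replacing $c$ by the block averages $\bar c_i=h^{-1}\int_{ih}^{(i+1)h}c_s\,ds$, and estimating those averages. For convex functions, the first error does not depend on the volatility of $c$.

**Lemma 1.** *Let Assumption 1 hold. If $F$ is convex on symmetric matrices and $L$-Lipschitz in operator norm, then*

$$\mathbb E\Big|\int_0^{Nh}F(c_s)\,ds-h\sum_{i=0}^{N-1}F(\bar c_i)\Big|\le4Lh.$$

**Lemma 2.** *Under Assumptions 1 and 2,*

$$h\sum_{i=0}^{N-1}\mathbb E\|\hat c_i-\bar c_i\|\le K\big\{(d/k)^{1/2}+(d/n)^{1/3}\big\}.$$

**Theorem 1.** *For every model in $\mathcal P(d,v)$ and every $d\le k\le n$,*

$$\mathbb E|\hat\Lambda_g-\Lambda_g|\le K\Big\{\sqrt{d/k}+\min\big(g_*h,\sqrt{vh}\big)\Big\}.\tag{3}$$

*If $\rho(n)<1$, the window $k=\lceil d/\rho(n)^2\rceil$ lies between $d$ and $n$ and gives risk at most $K\rho(n)$. In addition, for $0\le p<q\le d$,*

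$$\mathbb E\Big|\frac1{q-p}\sum_{g=p+1}^q(\hat\Lambda_g-\Lambda_g)\Big|\le K\Big\{\sqrt{d/k}+\frac{qh}{q-p}\Big\}.\tag{4}$$

**Remark 1.** For $v=\infty$ this window has order $(n^2d/g_*^2)^{1/3}$, which is at least $\sqrt n$ when $\rho(n)<1$. The fixed-dimensional central limit theorem uses windows that are $o(\sqrt n)$.

### 3.3 A Matching Lower Bound

The main step is to show that the arrival of a factor cannot be dated, even by an observer who is told its direction. We measure time in sampling intervals. Let $\Pi$ be the law of $(u,x_1,\dots,x_k)$ when $u$ is uniform on the unit sphere of $\mathbb R^m$ and, given $u$, the $x_i$ are independent $\mathcal N(0,I+\beta uu^\top)$.

**Proposition 1.** *Let $m\geq2$, $k\geq1$, $|\beta|=\epsilon\le1/10$ and $k\epsilon^2\le m/1000$. Let $(\mathcal F_t)_{t\le k}$ be generated by independent Brownian motions $W$ in $\mathbb R^m$ and $B$ in $\mathbb R$. There are two $\mathcal F_k$-measurable uniform unit vectors, called early and late, with the following properties. For either choice of $u$, set*

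$$V_t=\mathbb E[uu^\top\mid\mathcal F_t],\qquad x_i=\int_{i-1}^i(I+\beta V_t)^{1/2}\,dW_t.$$

*(i) For both choices, $\mathrm{KL}\big(\mathrm{Law}(u,x_1,\dots,x_k)\,\|\,\Pi\big)\le K\epsilon^2/m$.*

*(ii) $\mathbb E\int_0^k\|V_t^{\rm early}\|\,dt-\mathbb E\int_0^k\|V_t^{\rm late}\|\,dt\geq k/10$.*

The factor $1/m$ in (i) allows us to repeat this experiment about $g_*/\epsilon$ times without detection.

**Theorem 2.** *There is a universal $\kappa_0>0$ such that every estimator $T$ satisfies*

$$\sup_{\mathcal P(d,v)}\mathbb P\big(|T-\Lambda_g|\geq\kappa_0\rho(n)\big)\geq\kappa_0.$$

*The supremum can be restricted to two models in which $X=\int c^{1/2}dW$ and $c$ is continuous, with eigenvalues in $[4/5,6/5]$.*

**Corollary 1.** *Up to universal constants,*

$$\inf_T\sup_{\mathcal P(d,v)}\mathbb E|T-\Lambda_g|\asymp\rho(n).$$

*If $d,g,v$ depend on $n$, an estimator that is consistent uniformly over $\mathcal P(d,v)$ exists if and only if $\min(g_*,v)\,d/n\to0$.*

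### 3.4 Models Without Leverage or Repeated Target Eigenvalues

The proof of Theorem 2 uses leverage, eigenvalue collisions, and short bursts of volatility of volatility. When $d$ is at least logarithmic in $n$, these features account for at most an arbitrarily small power of $n$.

**Theorem 3.** *For each $\eta\in(0,1]$ there is $K_\eta$ such that the following holds whenever $d\geq K_\eta\log n$. Put $\rho'=\rho(n^{1+\eta})$. There are two models in $\mathcal P(d,v)$, with $X=\int c^{1/2}dW$, such that:*

*(i) In both, $c$ is piecewise constant and independent of $W$. The sum of the predictable quadratic variations of the entries of $M$ grows at rate at most $\min(v,g_*)$ at all times.*

*(ii) In both, $\lambda_g(c_t)$ is always simple, at distance at least $\rho'/K_\eta$ from the other eigenvalues.*

*(iii) Every estimator $T$ satisfies $\mathbb P(|T-\Lambda_g|\geq\rho'/K_\eta)\geq1/K_\eta$ in at least one of them.*

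**Remark 2.** If $\min(g_*,v)\,d\geq n^{1+\eta}$, then $\rho'=1$. Uniform consistency then fails even though the target eigenvalue has a gap bounded away from zero. We do not impose the condition in Assumption 4 of Aït-Sahalia and Xiu (2015) that $c$ remain in a *convex* set of matrices with a gap.

### 3.5 Comparison with the Integrated Covariance Matrix

Take $v=\infty$ and $\sqrt n\le d=o(n)$. Lemma 2 with $k=n$ shows that all eigenvalues of $\int_0^1c_t\,dt$ can be estimated consistently. By (4) with $k=\lceil d^{1/3}n^{2/3}\rceil$, every average $q^{-1}\sum_{g\le q}\Lambda_g$ can be estimated with risk $O((d/n)^{1/3})$. Yet Corollary 1 rules out uniformly consistent estimation of the single number $\Lambda_{\lceil d/2\rceil}$. The additional cost comes from ranking the eigenvalues at each instant and then isolating one rank.

## 4 Conclusions

For bounded semimartingale covariances with bounded drift and no further restriction on their volatility, the consistency of realized eigenvalues extends uniformly to $g_*d=o(n)$, and no estimator goes further. Within that range, a rank-dependent window makes the uncorrected estimator minimax up to constants.

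These are worst-case results, and the least favorable models vary with $n$. They are compatible with the central limit theorem for a fixed model with separated eigenvalues. Our upper bounds do not cover pervasive factors, whose eigenvalues grow with $d$. We have also not determined the rate when a fixed gap and continuous covariance paths are imposed together.

## Appendix A Mathematical Proofs

### Appendix A.1 Proof of Lemma 1

By Jensen's inequality on each block, the expression inside the absolute value is nonnegative. It suffices to bound its mean.

For $s\le t$ we have $\|\mathbb E[c_t\mid\mathcal F_s]-c_s\|\le t-s$. Conditional Jensen therefore gives, for $s\in[ih,(i+1)h]$,

$$\mathbb EF(c_s)\le\mathbb EF(c_{(i+1)h})+Lh,\qquad\mathbb EF(\bar c_i)\geq\mathbb EF(c_{ih})-Lh.$$

The sum over blocks telescopes. The mean is at most $h\,\mathbb E[F(c_{Nh})-F(c_0)]+2LNh^2\le4Lh$. ∎

### Appendix A.2 Proof of Lemma 2

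1) *The Brownian part.* Put $x_j=\int_{(j-1)/n}^{j/n}\sigma\,dW$ and $c_i'=h^{-1}\sum x_jx_j^\top$, with the sum over block $i$. Write $\mathbb E_j$ for expectation given $\mathcal F_{(j-1)/n}$. The exponential supermartingale gives $\mathbb E_je^{a^\top x_j}\le e^{|a|^2/n}$. Integrating over Gaussian $a$ yields, for unit vectors $w$,

$$\mathbb E_je^{n(w^\top x_j)^2/8}\le\sqrt2,\qquad\mathbb E_je^{n|x_j|^2/8}\le2^{d/2}.\tag{A.1}$$

The variables $\zeta_j=n\{(w^\top x_j)^2-\int_{(j-1)/n}^{j/n}w^\top c_sw\,ds\}$ are thus martingale differences with $\mathbb E_je^{s\zeta_j}\le e^{Ks^2}$ for $|s|\le1/16$. Their sum over block $i$ is $k\,w^\top(c_i'-\bar c_i)w$. Using a $1/4$-net of the sphere with at most $9^d$ points, and $s=\sqrt{d/k}/16$, we get

$$\mathbb E\|c_i'-\bar c_i\|\le\frac{2}{sk}\big\{\log(2\cdot9^d)+Kks^2\big\}\le K\sqrt{d/k}.$$

2) *The drift.* Let $z_j=x_j+\int_{(j-1)/n}^{j/n}b_s\,ds$. On each block, the matrix with columns $h^{-1/2}(z_j-x_j)$ has norm at most $\sqrt{d/n}$. Replacing $x_j$ by $z_j$ changes $c_i'$ by at most $2\|c_i'\|^{1/2}\sqrt{d/n}+d/n$, which has mean at most $K\sqrt{d/n}$.

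3) *Jumps and truncation.* For all vectors $z,y$,

$$\big\|(z+y)(z+y)^\top1_{\{|z+y|\le\alpha_n\}}-zz^\top\big\|\le2\alpha_n(|y|\wedge\alpha_n)+4|z|^21_{\{|z|>\alpha_n/2\}}.$$

If $|z|,|y|\le\alpha_n/2$, this follows by expanding the product. Otherwise, bound the left side by $\max(\alpha_n^2,|z|^2)$.

Apply the inequality with $z=z_j$ and $y=\Delta_j^nX-z_j$. By Assumption 2 and $\alpha_n\le16$, the first terms have total mean at most $K\alpha_n$. By (A.1), $\mathbb Ee^{n|z_j|^2/16}\le e^d$, so

$$\sum_{j\le n}\mathbb E|z_j|^21_{\{|z_j|>\alpha_n/2\}}\le32e^{d-n\alpha_n^2/128}\le32e^{-n^{1/3}}\le K\alpha_n.$$

Here we used $n\alpha_n^2/128=2n^{1/3}d^{2/3}\geq d+n^{1/3}$. Adding the three contributions proves the lemma. ∎

### Appendix A.3 Proof of Theorem 1

The interval $[Nh,1]$ contributes at most $2h$. Since $(d/n)^{1/3}=(d/k)^{1/3}h^{1/3}\le\sqrt{d/k}+h$, Weyl's inequality and Lemma 2 let us replace each $\hat c_i$ by $\bar c_i$ at a total cost of $K(\sqrt{d/k}+h)$.

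By (2) and Lemma 1, the remaining error has mean at most $8g_*h$. By Weyl's inequality, its mean is also at most

$$2\sum_i\int_{ih}^{(i+1)h}\mathbb E\|c_s-c_{ih}\|\,ds\le2h+2h\sum_i\big(\mathbb E\|M_{(i+1)h}-M_{ih}\|_F^2\big)^{1/2}\le2h+2\sqrt{vh}.$$

As $h\le\min(g_*h,\sqrt{vh})$, this proves (3). For (4), apply Lemma 1 to $F_q$ and $F_p$ instead.

If $\rho=\rho(n)<1$, then $d<n$ and $\rho\geq(d/n)^{1/3}$. The stated window therefore lies in $[d,n]$, and $h\le2d/(n\rho^2)$. We have $\sqrt{d/k}\le\rho$. Depending on which term attains the minimum in (1), either $g_*h\le2\rho$ or $vh\le2\rho^2$. ∎

### Appendix A.4 Proof of Proposition 1

We use four known facts.

**(a)** Let $u,u'$ be independent uniform unit vectors in $\mathbb R^m$, and put $r=u^\top u'$. Then $\mathbb Ee^{tmr^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Indeed, the even moments of $\sqrt m\,r$ are bounded by the standard Gaussian ones.

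**(b)** Let $\ell_u$ be the density of $\mathcal N(0,\Sigma+\beta uu^\top)$ with respect to $\mathcal N(0,\Sigma)$. If $\epsilon\|\Sigma^{-1}\|\le1/3$, Gaussian integration gives, for unit vectors $u,u'$,

$$\int\ell_u\ell_{u'}\,d\mathcal N(0,\Sigma)=\big\{1-\epsilon^2(u^\top\Sigma^{-1}u')^2\big\}^{-1/2}\le\exp\big\{\epsilon^2(u^\top\Sigma^{-1}u')^2\big\}.$$

**(c)** If $\Sigma,\Sigma'$ have eigenvalues in $[1/4,2]$, then

$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma')\big)\le K\big(|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2\big).$$

**(d)** A matrix function $\mathcal T$ is a Stein kernel for a centered vector $y$ if $\mathbb E[y^\top\nabla\phi(y)]=\mathbb E\operatorname{tr}\{\mathcal T(y)\nabla^2\phi(y)\}$ for all smooth test functions $\phi$. The quadratic Wasserstein distance then satisfies

$$W_2^2\big(\mathrm{Law}(y),\mathcal N(0,I)\big)\le\mathbb E\|\mathcal T(y)-I\|_F^2.$$

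This is Proposition 3.1 of Ledoux, Nourdin, and Peccati (2015).

Put $C_u=I+\beta uu^\top$ and $\tau=1/(20m)$.

1) *The early vector.* Generate $u$ as a function of $B_\tau$. Then $V_t=uu^\top$ for $t\geq\tau$, so $\int_0^k\|V_t\|\,dt\geq k-\tau$. Given $B$, the $x_i$ are independent centered Gaussians. Their covariance is $C_u$ for $i\geq2$, and is within $2\tau\epsilon$ of $C_u$ in Frobenius norm for $i=1$. Fact (c) proves (i) for this choice.

2) *An auxiliary filter.* Draw $u$ from the uniform law $\pi_0$, and define observations $y_1,\dots,y_k$ recursively. Let $\pi_i$ be the posterior of $u$ given $y_1,\dots,y_i$, as defined by Bayes' formula. Set

$$U_i=\int uu^\top\pi_i(du),\qquad S_i=\tfrac12(I+\beta U_i),\qquad y_i\mid u,y_1,\dots,y_{i-1}\sim\mathcal N(0,C_u-S_{i-1}).$$

Let $x_i^\circ=y_i+S_{i-1}^{1/2}\zeta_i$, with fresh independent standard Gaussian vectors $\zeta_i$. Given $u$ and the past, $x_i^\circ$ has law $\mathcal N(0,C_u)$. Hence

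$$(u,x_1^\circ,\dots,x_k^\circ)\sim\Pi.\tag{A.2}$$

3) *The filter stays diffuse.* We claim that

$$\mathbb E\|U_k\|_F^2\le\frac5{4m}.\tag{A.3}$$

Put $\Sigma_i=I-S_{i-1}=(I-\beta U_{i-1})/2$, a function of $y_1,\dots,y_{i-1}$. Let $\mathbb Q$ be the law under which $y_i$ is conditionally $\mathcal N(0,\Sigma_i)$. Let $L_u$ be the density, relative to $\mathbb Q$, of the law of $(y_1,\dots,y_k)$ given $u$, and put $L=\int L_u\,\pi_0(du)$.

Since $\|\Sigma_i^{-1}-2I\|\le3\epsilon\|U_{i-1}\|_F$, we have, with $r=u^\top u'$,

$$\epsilon^2(u^\top\Sigma_i^{-1}u')^2\le8\epsilon^2r^2+18\epsilon^4\|U_{i-1}\|_F^2.$$

Set $D=18\epsilon^4\sum_{i=1}^k\|U_{i-1}\|_F^2$. Successive conditioning and (b) give $\mathbb E_{\mathbb Q}[L_uL_{u'}e^{-D}]\le e^{8k\epsilon^2r^2}$. Define

$$Y=\iint e^{mr^2/10}L_uL_{u'}\,\pi_0(du)\,\pi_0(du').$$

By (a) with $t=0.108$, $\mathbb E_{\mathbb Q}[Ye^{-D}]\le0.784^{-1/2}$.

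Now $\|U_k\|_F^2=\iint r^2\,\pi_k(du)\,\pi_k(du')$, so Jensen's inequality gives $(m/10)\|U_k\|_F^2\le\log(Y/L^2)$. The law of the observations is $L\cdot\mathbb Q$, and $\mathbb E\log L\geq0$. A second use of Jensen's inequality yields

$$\frac m{10}\mathbb E\|U_k\|_F^2\le\mathbb E\log\frac{Ye^{-D}}L+\mathbb ED\le\log\mathbb E_{\mathbb Q}[Ye^{-D}]+\mathbb ED\le0.122+\mathbb ED.$$

Because $(U_i)$ is a martingale, $\mathbb ED\le18k\epsilon^4\,\mathbb E\|U_k\|_F^2\le0.0002\,m\,\mathbb E\|U_k\|_F^2$. This proves (A.3). In particular, the numbers $e_i=\mathbb E\|U_i-U_{i-1}\|_F^2$ satisfy

$$\sum_{i=1}^ke_i\le\frac5{4m}.\tag{A.4}$$

4) *The late vector.* Given $y_1,\dots,y_{i-1}$, the predictive law of $y_i$ is a mixture of centered Gaussians. Gaussian integration by parts shows that it has the Stein kernel

$$\mathbb E[C_u-S_{i-1}\mid y_1,\dots,y_i]=S_{i-1}+\beta(U_i-U_{i-1}).\tag{A.5}$$

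We now realize the $y_i$ on the Brownian space. Having constructed $y_1,\dots,y_{i-1}$, put

$$z_i=(I+\beta U_{i-1})^{1/2}(W_{i-1/2}-W_{i-1}).$$

Given $\mathcal F_{i-1}$, this vector has law $\mathcal N(0,S_{i-1})$. Generate $y_i$ from $z_i$, the earlier $y$'s and the randomizer $B_{i-1/2}-B_{i-1}$, so that $(z_i,y_i)$ is conditionally an optimal quadratic coupling of $\mathcal N(0,S_{i-1})$ and the predictive law. Optimal couplings can be chosen measurably in the marginals (Villani (2009), Corollary 5.22). Applying (d) and (A.5) to $S_{i-1}^{-1/2}y_i$ gives

$$\mathbb E|y_i-z_i|^2\le K\epsilon^2e_i.\tag{A.6}$$

Finally, draw $u$ from $\pi_k$ using $B_k-B_{k-\tau}$. Then $(u,y_1,\dots,y_k)$ has the same law as in step 2, so $u$ is uniform.

The sequence $(U_i)$ is an $(\mathcal F_i)$-martingale, and $U_i$ is $\mathcal F_{i-1/2}$-measurable. Thus $V_t=U_i$ for $t\in[i-1/2,i]$ with $t\le k-\tau$. By (A.3), $\mathbb E\|V_t\|\le\sqrt{5/8}<4/5$ for all $t\le k-\tau$. Together with step 1, this shows that the difference in (ii) is at least $k/5-2\tau\geq k/10$.

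5) *Returns in the late model.* Let $\mathcal G$ be generated by $B$ and by the increments of $W$ within the first halves $[i-1,i-1/2]$. The increments of $W$ within the second halves are independent of $\mathcal G$. The vector $u$, all the $y_i$, and the whole path of $V$ are $\mathcal G$-measurable.

Given $\mathcal G$, the returns $x_i$ are therefore independent with laws $\mathcal N(\tilde y_i,\tilde S_i)$, where

$$\tilde y_i=\int_{i-1}^{i-1/2}(I+\beta V_t)^{1/2}\,dW_t,\qquad\tilde S_i=\int_{i-1/2}^i(I+\beta V_t)\,dt.$$

The matrix square root is Lipschitz in Frobenius norm on matrices with eigenvalues at least $1/2$. Itô's isometry thus gives $\mathbb E|\tilde y_i-z_i|^2\le K\epsilon^2e_i$. Also, $\tilde S_i=S_i$ for $i<k$, and $\|\tilde S_k-S_k\|_F\le2\tau\epsilon$.

Replacing these conditional laws by $\mathcal N(y_i,S_{i-1})$ produces $\Pi$, by (A.2). Data processing, (c), (A.6) and (A.4) bound the divergence in (i) by

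$$K\sum_{i=1}^k\mathbb E\big(|\tilde y_i-y_i|^2+\|\tilde S_i-S_{i-1}\|_F^2\big)\le K\epsilon^2\Big(\sum_{i=1}^ke_i+\tau^2\Big)\le\frac{K\epsilon^2}m.\qquad∎$$

### Appendix A.5 Proof of Theorem 2 and Corollary 1

Since the target is random, we use the following form of the two-point argument.

**Lemma 3.** *Suppose that $|\Lambda_g-1|\le2\epsilon$ in two models, that the two means of $\Lambda_g$ differ by at least $\delta\epsilon$, and that the laws of the data are within $\delta/8$ in total variation. Then every estimator satisfies $\mathbb P(|T-\Lambda_g|\geq\delta\epsilon/8)\geq\delta/32$ in one of the models.*

*Proof of Lemma 3.* Projecting $T$ onto $[1-2\epsilon,1+2\epsilon]$ can only reduce its error. The two means of $T$ then differ by at most $\delta\epsilon/2$. Hence $\mathbb E|T-\Lambda_g|\geq\delta\epsilon/4$ in one model. The claim follows because $|T-\Lambda_g|\le4\epsilon$. ∎

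1) *Parameters.* We take $c_t=I+\beta A_t$ and $X=\int c^{1/2}dW$, where $|\beta|=\epsilon$. Choose $\beta>0$ if $g=g_*$, and $\beta<0$ otherwise. In both cases

$$\Lambda_g=1+\beta\int_0^1\lambda_{g_*}(A_t)\,dt.\tag{A.7}$$

In the construction we write $g$ for $g_*$. Then $m=d-g+1$ satisfies $m\geq\max(2,g,d/2)$. For a small universal $\kappa\le1/100$, put

$$\epsilon=\kappa\rho(n),\qquad\omega=\min(g/\epsilon,\ v/\epsilon^2),\qquad k=\lceil n/\omega\rceil,\qquad N=\lfloor n/(2k)\rfloor.$$

By (1),

$$\omega\geq1/\kappa,\qquad n\epsilon^2/\omega\le\kappa^3d,\qquad\omega\epsilon^2\le\min(v,\kappa g).\tag{A.8}$$

It follows that $2k\le n$ and $n/(4k)\le N\le\omega/2$. Also $k\epsilon^2\le(2\kappa^3+\kappa^2)m\le m/1000$, so Proposition 1 applies.

2) *The two models.* We work in the filtration of $W$ and an independent Brownian motion $B$. Start from a fixed projection of rank $g$, run $N$ cycles of $2k$ sampling intervals each, and then hold $A$ constant. A cycle that starts at a rank $g$ projection $R$ has two phases of equal length.

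*Removal.* Use the increment of $B$ over this phase to draw a uniform unit vector $w$ in the range of $R$. Put

$$P=R-ww^\top,\qquad A'=P+(I-P)/m,\qquad\bar R=\mathbb E[A'\mid R].$$

When a fraction $s$ of the phase has elapsed, set

$$A_t=\mathbb E[A'\mid\mathcal F_t]+(1-s)(R-\bar R).$$

This process moves continuously from $R$ to $A'$.

*Arrival.* Choose measurably a $d\times m$ matrix $O$ whose columns are an orthonormal basis of the range of $I-P$. Apply Proposition 1 to the increments of $O^\top W$ and $B$ over this phase, after Brownian rescaling, and set

$$A=P+OVO^\top.$$

This process moves continuously from $A'$ to the rank $g$ projection $P+Ouu^\top O^\top$, which starts the next cycle. One model always uses the early vector, and the other always uses the late vector.

3) *Both models belong to $\mathcal P(d,v)$.* By Brownian martingale representation, $c$ is a continuous Itô semimartingale. Since $\|A_t\|\le2$, its eigenvalues lie in $[4/5,6/5]$.

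Drift occurs only during removal. We have

$$\bar R-R=(I-\mathbb E[P\mid R])/m-R/g.$$

This is a difference of positive semidefinite matrices of norm at most $1/g$. Hence $\|\tilde b_t\|\le\epsilon n/(gk)\le\epsilon\omega/g\le1$.

The martingale increments of $A$ over the two phases are $-(1-1/m)(ww^\top-R/g)$ and $O(uu^\top-I/m)O^\top$. Each has squared Frobenius norm at most $1$. Thus $\mathbb E\|M_1\|_F^2\le2N\epsilon^2\le v$.

4) *The targets are separated.* The sequence of projections has the same law in both models. So does the path of $A$ outside the arrival phases. During an arrival phase, $P$ has rank $g-1$ and $V$ has eigenvalues in $[0,1]$, so $\lambda_g(A)=\|V\|$. By Proposition 1(ii), the means of the target differ by at least $\epsilon Nk/(10n)\geq\epsilon/40$.

5) *The data are close.* Add all the vectors $w$ and $u$ to the data. Define a reference law by running the same cycles, but drawing $u$ and the normalized returns $\sqrt n\,O^\top\Delta_j^nX$ of each arrival phase from $\Pi$.

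Given the past, a removal phase has the same law in all three experiments. The same holds for the components in the range of $P$ of the returns in an arrival phase, and these are independent of the rest of that phase. By the chain rule and Proposition 1(i), each model has divergence at most

$$KN\epsilon^2/m\le K\kappa g/m\le K\kappa$$

from the reference law. By Pinsker's inequality, the two data laws are within $K\sqrt\kappa$ in total variation. For small $\kappa$, Lemma 3 with $\delta=1/40$ proves Theorem 2.

Corollary 1 follows from Theorems 1 and 2, using $T=1$ for the upper bound when $\rho(n)=1$. ∎

### Appendix A.6 Proof of Theorem 3

1) *Parameters.* We again use (A.7) and write $g$ for $g_*$. Set

$$H=1+\lceil2/\eta\rceil,\qquad a=\frac2{H(H+1)},\qquad a_j=ja\quad(1\le j\le H).$$

Then $\sum_ja_j=1$ and $a_H\le1/2$. Put $m=d-g$. Taking $K_\eta$ large, we may assume $m\geq\max(H,d/3,g/2)$. For a small $\kappa\le1/10$ depending on $\eta$, put

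$$\epsilon=\kappa\rho',\qquad\omega=\min(g/\epsilon,\ v/\epsilon^2),\qquad\nu=\min(\omega/8,\ n).$$

The bounds (A.8) now hold with $n^{1+\eta}$ in place of $n$. Therefore $1\le\nu\le n$ and

$$\frac{\epsilon^2}m\le\frac\kappa{4\nu},\qquad\frac{n\epsilon^2}{\nu m}\le24\kappa\nu^{-\eta}.\tag{A.9}$$

2) *The two models.* Let $A$ be block diagonal, equal to the constant $a/2$ on the last coordinate and to $P+Z$ on $\mathbb R^{d-1}$. Here $P$ is a projection of rank $g-1$, and

$$Z=\sum_{j=1}^Ha_j\xi_ju_ju_j^\top.$$

The vector $\xi\in\{0,1\}^H$ is uniform among vectors of even parity in one model, and of odd parity in the other. Independently of $\xi$, the $u_j$ are independent uniform unit vectors in the $m$-dimensional kernel of $P$, conditioned on their Gram matrix $G$ satisfying

$$\|G-I\|\le2^{-H-2}a.\tag{A.10}$$

By (a) and a union bound, the excluded event has probability at most $K_He^{-m/K_H}$.

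Start with a fixed $P$. At each event of a Poisson process of rate $\nu$, update the state as follows:

- Choose an index $J$, with $\mathbb P(J=j)=a_j$.
- If $\xi_J=0$, keep $P$. If $\xi_J=1$, replace $P$ by $P+u_Ju_J^\top-ww^\top$, where $w$ is a uniform unit vector in the range of $P+u_Ju_J^\top$.
- Draw a fresh matrix $Z'$ for the updated projection.

All these draws are independent of $W$.

3) *Characteristics.* Given the current state, the mean jump of $P$ is $Z-g^{-1}\sum_ja_j\xi_j(P+u_ju_j^\top)$. The term $Z$ cancels the removal of the old $Z$, so the mean jump of $A$ is

$$\mathbb E[Z'\mid\text{state}]-\frac1g\sum_ja_j\xi_j(P+u_ju_j^\top).$$

Both matrices in this difference are positive semidefinite. By rotation invariance, the first has norm at most $1/(2m)\le1/g$. The second also has norm at most $1/g$. Hence $\|\tilde b_t\|\le\nu\epsilon/g\le1$.

Each of $P$ and $Z$ jumps by at most $\sqrt2$ in Frobenius norm. The total predictable quadratic variation of $M$ thus grows at rate at most $8\nu\epsilon^2\le\min(v,g)$. Since $\|A\|\le1$, both models belong to $\mathcal P(d,v)$ and satisfy (i).

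4) *The gap and the targets.* The nonzero eigenvalues of $Z$ are those of $D^{1/2}GD^{1/2}$, where $D=\operatorname{diag}(a_j\xi_j)$. By (A.10) and Weyl's inequality, they are within $2^{-H-2}a$ of the distinct numbers $\{ja:\xi_j=1\}$. The other eigenvalues of $A$ are $1$, with multiplicity $g-1$, the single value $a/2$, and zeros.

Thus $\lambda_g(A)=\max(\|Z\|,a/2)$ is simple, with a gap of at least $a/4$. This proves (ii). Moreover, $\lambda_g(A)$ is within $2^{-H-2}a$ of

$$\max\Big(a,\ \max_{j\geq2}a_j\xi_j\Big)-\frac a2\,1_{\{\xi=0\}}.$$

Any $H-1$ of the bits are independent and fair under either parity, so the first term has the same mean in both models. The event $\xi=0$ has probability $2^{1-H}$ under even parity and zero under odd parity. The means of the target therefore differ by at least $2^{-H-1}a\epsilon$.

5) *One spell between Poisson events.* Add to the data the Poisson times, the prices at those times, and the successive projections $P$. Condition on the Poisson times. A spell of length $s$ contains $k\le ns+2$ increments of the refined grid, which we divide by the square roots of their durations. For the moment, omit the conditioning (A.10).

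Identify the kernel of $P$ with $\mathbb R^m$, and put

$$\mu_0=\mathcal N(0,I)^{\otimes k},\qquad\mu_1=\int\mathcal N(0,I+\beta uu^\top)^{\otimes k}\,\pi_0(du).$$

With $t=k\epsilon^2/m$, facts (a) and (b) give $\chi^2(\mu_1\|\mu_0)\le2t$ when $t\le1/4$. Hence $\mathrm{TV}(\mu_0,\mu_1)^2\le4t$ for every $t$. By (A.9),

$$\mathrm{TV}(\mu_0,\mu_1)^2\le96\kappa\nu^{-\eta}(1+\nu s).\tag{A.11}$$

Since $I+\beta Z=\sum_ja_j(I+\beta\xi_ju_ju_j^\top)$, the components of the increments in the kernel of $P$ can be represented as $\sum_j\sqrt{a_j}\,x^{(j)}$. Here, given the bits and directions, the $x^{(j)}$ are independent with laws $\mathcal N(0,I+\beta\xi_ju_ju_j^\top)^{\otimes k}$. The returns of the spell and the next projection are then generated from

$$\big(J,\xi_J,u_J,x^{(1)},\dots,x^{(H)}\big)$$

by a kernel common to the two models.

The law of $(J,\xi_J,u_J,x^{(J)})$ is the same in both models. Given these variables, the other $H-1$ bits are uniform on opposite parity classes. The two conditional laws of $(x^{(j)})_{j\neq J}$ therefore differ by the signed measure

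$$\pm2^{2-H}(\mu_0-\mu_1)^{\otimes(H-1)}.$$

Their total variation distance is exactly $\mathrm{TV}(\mu_0,\mu_1)^{H-1}$. Restoring (A.10) adds at most $K_He^{-m/K_H}$ to the distance for this spell.

6) *All spells.* Couple the two models one spell at a time. The expected number of spells that start before time $1$ is $1+\nu\le2\nu$. The uncensored length of a spell is exponential with rate $\nu$ and independent of its starting time. By (A.11), the distance between the two data laws is at most

$$K_H\,\nu\,(\kappa\nu^{-\eta})^{(H-1)/2}+K_H\,\nu\,e^{-m/K_H}\le K_H\kappa+K_H\,n\,e^{-d/K_H},$$

where we used $\eta(H-1)/2\geq1$ and $H\geq3$. Choose $\kappa$ small and then $K_\eta$ large, so that this is at most $2^{-H-4}a$ whenever $d\geq K_\eta\log n$. Lemma 3 with $\delta=2^{-H-1}a$ proves (iii). ∎
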